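\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\avg}{avg}

\title{FedCompass Revisited: A Short Proof of a Corrected Convergence Bound for Heterogeneous Client Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{FedCompass} is a cross-silo federated learning algorithm that gives faster clients more local steps, so that updates reach the server in groups. Its convergence theorem \citep[Theorem~1]{fedcompass} bounds the average squared gradient of a smooth non-convex global loss. That theorem is false as stated, so it has no proof at full strength: we refute it with a noiseless two-client run of the algorithm. We give a half-page proof of a corrected bound, with the same assumptions and learning rates, constants no larger than the published ones, and one additional term that measures the imbalance of client work. The proof treats a global update as one biased gradient step and uses neither arrival probabilities nor a count of the groups. It yields the published inequality verbatim when the data heterogeneity is below an explicit threshold, and this threshold cannot be multiplied by $32$. Finally, for constant client speeds, changing only the aggregation weights makes the published inequality true for arbitrarily heterogeneous data.
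\end{abstract}

\section{Introduction}

In federated learning (FL), a server and $m$ clients minimize $F(w)=\sum_{i=1}^m p_iF_i(w)$ over $w\in\mathbb{R}^d$, where $F_i$ is the loss on the private data of client $i$ and the weights $p_i>0$ sum to one \citep{fedavg}. Clients run stochastic gradient descent (SGD) locally, and the server combines their updates. When client speeds differ, the server must either wait for slow clients or accept updates computed from old models.

\citet{fedcompass} proposed \texttt{FedCompass} to reduce both costs. Its scheduler gives each client between $Q_{\min}$ and $Q_{\max}$ local steps, chosen so that several clients finish together. Their main theorem claims that, for every local learning rate $\eta_\ell\le 1/(2LQ_{\max})$, the global models $w^{(t)}$ satisfy
\begin{equation}\label{eq:claim}
\cE_T:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^{(t)})\|^2\le R_T,
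\end{equation}
where, with constants recalled in Section~\ref{sec:analysis},
\[
R_T=\frac{2\gamma_2F^*}{\eta_\ell Q_{\min}T}
+\frac{2\gamma_2\eta_\ell m^2\sigma_l^2LQ_{\max}^2}{\gamma_1^2Q_{\min}}
+\frac{6\gamma_2m\eta_\ell^2\sigma^2L^2Q_{\max}^3}{\gamma_1Q_{\min}}(\tau_{\max}^2+1).
\]

A simpler proof of \eqref{eq:claim} in this generality cannot exist, because the claim is false. A client that takes twice as many steps pulls the model about twice as hard, however small $\eta_\ell$ is, whereas $R_T\to0$ for $\eta_\ell\propto1/\sqrt T$. We therefore correct the statement and simplify the proof together. Our contributions are:
\begin{itemize}
\item A short proof of \eqref{eq:claim} with one extra bias term, and of \eqref{eq:claim} itself when that term is small, in particular when all clients have the same loss (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item A change of the aggregation weights under which \eqref{eq:claim} holds as printed, for constant client speeds and any level of data heterogeneity (Theorem~\ref{thm:repair}).
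\item A run of the unmodified algorithm that satisfies all the published assumptions and violates \eqref{eq:claim}, showing that a correction is necessary (Theorem~\ref{thm:counter}).
\end{itemize}

\section{Related Work}

\textbf{Convergence Proofs in Asynchronous Federated Learning.} The argument of \citet{fedcompass} has the same outline as the analysis of \texttt{FedBuff} \citep{fedbuff}. \citet{toghani} remove the bounded-gradient assumption from the latter, for uniformly random arrivals and a common number of local steps. \citet{fedqueue} analyze a later algorithm with a different update rule. We know of no other proof of \eqref{eq:claim} and no earlier refutation. The ingredients of our short proof are known. Writing an aggregate as an effective step size times an average of gradients comes from \texttt{FedNova} \citep{fednova}. The one-step estimate is the usual one for biased SGD \citep[Lemma~2]{biased}, and staleness is controlled through bounded gradients as in \citet{fedbuff}. Our observation is that this combination makes any analysis of the scheduler unnecessary, with no loss in the constants.

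\textbf{Objective Inconsistency and Reweighting.} \citet{fednova} showed on quadratics that unequal numbers of local steps change the objective being minimized. Our counterexample realizes their mechanism inside the \texttt{FedCompass} scheduler. \citet{fedcompass} mention this effect and test a normalized variant, but their theorem concerns the unnormalized algorithm. A non-vanishing heterogeneity term also appears in the bound of \citet{mishchenko} for asynchronous SGD. Known remedies weight a client by its computation time \citep{fraboni,rescaled}, by its average participation interval \citep{fedau}, or by the number of rounds since it last took part \citep{fedawe}. The weights in Theorem~\ref{thm:repair} combine the last rule with the \texttt{FedNova} normalization, and its proof uses virtual iterates \citep{mania,mishchenko,koloskova}. The closest result is that of \citet{rescaled}, who treat one gradient per update and harmonic computation times, under a weaker assumption on the gradients than ours.

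\section{The Method: FedCompass}

\subsection{The Compass Scheduler}\label{sec:compass}

We summarize Algorithms 1--3 of \citet{fedcompass}. Every client first runs $Q_{\min}$ steps from $w^{(0)}$. The server applies each of these warm-up results on arrival and measures the client's time per step $\cT_i$. A client that becomes free at time $x$ receives the current global model and is assigned as follows.
\begin{itemize}
\item If some group has an expected arrival time $T_a$ with $q=\lfloor(T_a-x)/\cT_i\rfloor\in[Q_{\min},Q_{\max}]$, the client joins the group with the largest such $q$ and runs $q$ steps.
\item Otherwise it creates a group with $T_a=x+q\cT_i$ and runs $q$ steps, for a certain $q\in[Q_{\min},Q_{\max}]$. If no group is due after time $x$, then $q=Q_{\max}$.
\end{itemize}
A group is aggregated when its last member returns or, failing that, at a deadline later than $T_a$. The returned members then become free, fastest first. We say that speeds are \emph{constant} if each step of client $i$ takes exactly $\cT_i$ and communication takes no time.

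\subsection{The Global Update}

Update $t$ involves a nonempty set $\cS_t$ of clients. Client $i\in\cS_t$ starts from $w_{i,0}=w^{(t-\tau_{i,t})}$, where $\tau_{i,t}$ is its staleness, and runs $Q_{i,t}\in[Q_{\min},Q_{\max}]$ steps on batches $\mathcal B_{i,q}$. Suppressing $t$ in the local quantities,
\begin{equation}\label{eq:update}
w_{i,q+1}=w_{i,q}-\eta_\ell\nabla f_i(w_{i,q},\mathcal B_{i,q}),\qquad
w^{(t+1)}=w^{(t)}-\sum_{i\in\cS_t}a_{i,t}\,(w_{i,0}-w_{i,Q_{i,t}}).
\end{equation}
The algorithm takes $a_{i,t}$ to be $p_i$ times a staleness factor in $(0,1]$. The published proof analyzes \eqref{eq:update} with $a_{i,t}=p_i=1/m$, which we call the \emph{uniform setting}. Like that proof, we work with \eqref{eq:update}, and so do not model the empty updates or repeated clients that missed deadlines can cause. The \emph{schedule} is the collection of all $\cS_t$, $Q_{i,t}$, $\tau_{i,t}$ and $a_{i,t}$.

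\section{Convergence Analysis}\label{sec:analysis}

We keep the four assumptions of \citet{fedcompass}.

\begin{assumption}\label{as:smooth}
Smoothness. Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:unbiased}
Unbiasedness. The batch gradient $\nabla f_i(w,\mathcal B_i)$ has mean $\nabla F_i(w)$.
\end{assumption}
\begin{assumption}\label{as:bounded}
Moment bounds. For all $i$ and $w$, we have $\|\nabla F_i(w)\|^2\le M$ and $\E\|\nabla f_i(w,\mathcal B_i)-\nabla F_i(w)\|^2\le\sigma_l^2$. Also, $\sum_ip_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\sigma_g^2$.
\end{assumption}
\begin{assumption}\label{as:stale}
Speeds and staleness. The ratios $\cT_i/\cT_j$ are at most $\mu$, and the model on which a client trains is never more than $\tau_{\max}$ global updates old.
\end{assumption}

The published condition on $\sigma_g$ can be read on average or for each client. Our upper bounds use the weaker reading, and our counterexample satisfies the stronger one. Let $\cH_t$ consist of $w^{(0)},\dots,w^{(t)}$ and the schedule through update $t$, and list the batches of update $t$ client by client. As usual, batches are fresh: Assumptions~\ref{as:unbiased} and~\ref{as:bounded} hold for each batch conditionally on $\cH_t$ and the earlier batches in this list. This is automatic when batches are independent of each other and of client timings.

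Let $w^*$ minimize $F$. The constants in $R_T$ are $F^*=F(w^{(0)})-F(w^*)$, $\sigma^2=\sigma_l^2+\sigma_g^2+M$, and
\[
Q=\frac{Q_{\max}}{Q_{\min}}>1,\qquad \mu'=Q^{\lfloor\log_Q\mu\rfloor},\qquad \gamma_1=1+\frac{m-1}{\mu'},\qquad \gamma_2=1+\mu'(m-1).
\]
Define the \emph{effective step size} and the \emph{bias} of update $t$ by
\[
h_t=\eta_\ell\sum_{i\in\cS_t}a_{i,t}Q_{i,t},\qquad
b_t=\sum_{i\in\cS_t}\frac{\eta_\ell a_{i,t}Q_{i,t}}{h_t}\,\nabla F_i(w^{(t)})-\nabla F(w^{(t)}),
\]
and put
\[
H=\eta_\ell Q_{\max},\qquad \delta^2=L^2H^2\sigma^2(\tau_{\max}^2+1),\qquad
\beta^2=\frac1T\sum_{t=0}^{T-1}\E\Big[\frac{h_t}{H}\|b_t\|^2\Big].
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:stale} hold and $\eta_\ell\le\frac1{2LQ_{\max}}$. Suppose that $0\le a_{i,t}\le p_i$ and $\sum_{i\in\cS_t}a_{i,t}\ge1/\kappa>0$ for all $t$. Then $\beta\le\sigma_g$ and
\begin{equation}\label{eq:main}
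\frac{\cE_T}{\kappa Q}\le\frac1T\sum_{t=0}^{T-1}\E\Big[\frac{h_t}{H}\|\nabla F(w^{(t)})\|^2\Big]
\le\frac{2F^*}{HT}+2LH\sigma_l^2+4\delta^2+2\beta^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
In the uniform setting, under the same assumptions,
\begin{equation}\label{eq:cor}
\cE_T\le R_T+2mQ(\beta^2-\delta^2).
\end{equation}
Hence \eqref{eq:claim} holds verbatim whenever $\beta\le\delta$, and in particular whenever $\sigma_g\le\delta$. For $T\ge4L^2$ and $\eta_\ell=1/(Q_{\max}\sqrt T)$,
\[
\cE_T\le2mQ\Big(\frac{F^*+L\sigma_l^2}{\sqrt T}+\frac{2L^2\sigma^2(\tau_{\max}^2+1)}{T}+\beta^2\Big).
\]
\end{corollary}

For $m=1$ there is no bias. For more clients, the server can remove its effect using quantities it already knows.

\begin{theorem}\label{thm:repair}
Let Assumptions~\ref{as:smooth}--\ref{as:stale} hold, with $m\ge2$, arbitrary $p_i$, constant speeds, and $\eta_\ell\le\frac1{2LQ_{\max}}$. Run \texttt{FedCompass} with the weights
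\begin{equation}\label{eq:weights}
a_{i,t}=p_i\,\frac{Q_{\min}(\tau_{i,t}+1)}{m\,Q_{i,t}}.
\end{equation}
Then
\begin{equation}\label{eq:repair}
\cE_T\le\frac{2mF^*}{\eta_\ell Q_{\min}T}+\frac{2\eta_\ell L\sigma_l^2(\tau_{\max}+1)}{m}+3\delta^2,
\end{equation}
and \eqref{eq:claim} holds verbatim, whatever the value of $\sigma_g$.
\end{theorem}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Appendices~\ref{app:stale} and~\ref{app:repair} are needed only for Theorem~\ref{thm:repair}.

\textbf{What Makes the Proof Shorter.} The published argument counts the groups at equilibrium, converts the count into upper and lower bounds on arrival probabilities, and carries these through a decomposition into five terms. All of this can be dropped. Since $\gamma_1\le m\le\gamma_2$, the bound $R_T$ is smallest at $\mu'=1$, and even those constants follow from the fact that each update contains a client. After normalizing by $h_t$, every double sum over clients and local steps is an average. What remains is one descent step, Jensen's inequality and a triangle inequality. The result does not involve $\mu$, does not wait for an equilibrium, and allows unequal $p_i$ and staleness factors.

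\textbf{Effect of Unequal Work.} An update that contains all clients, with $a_{i,t}Q_{i,t}$ proportional to $p_i$, has $b_t=0$. The scheduler, however, makes $Q_{i,t}$ roughly proportional to client speed. Thus $\beta$ need not be small even when all clients share one group and nothing is stale. The next section exhibits this case.

\section{Counterexample}

\subsection{Setup}

Take $m=2$, $p_1=p_2=\frac12$, and constant speeds $\cT_1=1$, $\cT_2=2$. Let $Q_{\min}=20$ and $Q_{\max}=100$, the values in Figure~1 of \citet{fedcompass}. The staleness factor may be any function of the staleness with values in $(0,1]$. The constant function $1$ gives the uniform setting. In dimension one, let $w^{(0)}=\frac12$ and
\[
F_1(w)=\phi(w-1),\qquad F_2(w)=\phi(w+1),\qquad
\phi(x)=\begin{cases}x^2/2,&|x|\le2,\\ 2|x|-2,&|x|>2,\end{cases}
\]
with exact gradients. Assumptions~\ref{as:smooth}--\ref{as:bounded} hold with $L=1$, $M=4$, $\sigma_l=0$ and $\sigma_g=1$, because $|F_i'(w)-F'(w)|=\frac12|\phi'(w-1)-\phi'(w+1)|\le1$. The convex function $F$ equals $(w^2+1)/2$ on $[-1,1]$, so $F^*=\frac18$. Also $\mu=2$ and $Q=5$, so $\mu'=1$ and $\gamma_1=\gamma_2=2$.

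\subsection{Results}

\begin{theorem}\label{thm:counter}
This run satisfies Assumption~\ref{as:stale} with $\tau_{\max}=1$. If $0<\eta_\ell\le10^{-3}$, then $|F'(w^{(t)})|^2>0.1$ for every $t$. For every $T\ge10^4$ and $\eta_\ell=1/(Q_{\max}\sqrt T)$,
\[
R_T=\frac{2.5}{\sqrt T}+\frac{600}{T}\le0.085 .
\]
Hence Theorem~1 and Corollary~1 of \citet{fedcompass} are both false.
\end{theorem}

\begin{proof}
Client 1 finishes its warm-up at time $20$ and creates a group with $100$ steps, due at time $120$. Client 2 finishes at time $40$ and joins it with $40$ steps. At time $120$ the group is aggregated, client 1 creates a new group with $100$ steps, and client 2 joins it with $50$ steps. This then repeats. The schedule is as follows, and shows that $\tau_{\max}=1$.
\begin{center}
\begin{tabular}{cccc}
\toprule
Update $t$ & $\cS_t$ & Local steps & Staleness\\
\midrule
$0$ & $\{1\}$ & $20$ & $0$\\
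$1$ & $\{2\}$ & $20$ & $1$\\
$2$ & $\{1,2\}$ & $100,\ 40$ & $1,\ 0$\\
$\ge3$ & $\{1,2\}$ & $100,\ 50$ & $0,\ 0$\\
\bottomrule
\end{tabular}
\end{center}
The first three updates contain $180$ local steps, each of length at most $2\eta_\ell$ and weight at most $\frac12$. So $w^{(t)}\in I:=[0.32,0.68]$ for $t\le3$.

Let $\rho=(1-\eta_\ell)^{50}\in[0.95,1)$, and let $\alpha$ be the staleness factor at staleness zero. Local iterates that start in $[-1,1]$ stay there, and both losses are quadratic on this interval. So if $t\ge3$ and $w=w^{(t)}\in I$, then
\[
w^{(t+1)}=w-\frac\alpha2\big[(1-\rho^2)(w-1)+(1-\rho)(w+1)\big]=(1-\theta)w+\theta\bar w,
\]
where $\theta=\frac\alpha2(1-\rho)(2+\rho)\in(0,1)$ and $\bar w=\rho/(2+\rho)\in I$. By induction $w^{(t)}\in I$ for all $t$, and $|F'(w^{(t)})|^2\ge0.32^2>0.1$.

Substituting the constants gives $R_T=1/(40\eta_\ell T)+6\cdot10^6\eta_\ell^2$, which is the stated value. The published corollary asserts that $\min_{t<T}\E\|\nabla F(w^{(t)})\|^2\to0$ for this learning rate whenever $Q_{\min}\le Q_{\max}/\mu$. That condition holds here.
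\end{proof}

\textbf{Where the Published Proof Fails.} The bound on the term $P_3$ in Appendix~C.2 of \citet{fedcompass} replaces $\nabla F(w^{(t)})$ by $\nabla F_i(w^{(t)})$ inside $\|\nabla F(w^{(t)})-\nabla F_i(w_{i,q})\|^2$. For $q=0$ and zero staleness, this bounds $\|\nabla F(w^{(t)})-\nabla F_i(w^{(t)})\|^2$ by zero. The replacement is justified when $\sigma_g=0$, a case that Corollary~\ref{cor:main} covers in full.

\textbf{Sharpness.} At $T=10^4$ the example has $\delta^2=10^{-3}$, so $\sigma_g<32\delta$. The condition $\sigma_g\le\delta$ in Corollary~\ref{cor:main} therefore cannot be relaxed to $\sigma_g\le32\delta$. Moreover, $b_t=-\frac13$ for $t\ge3$, while $F'(w^{(t)})\to\bar w$, and $\bar w\to\frac13$ as $\eta_\ell\to0$. Letting $T\to\infty$ and then $\eta_\ell\to0$ shows that the coefficient $2$ of $\beta^2$ in \eqref{eq:main} cannot be lowered below $1$. We do not claim that the factor $mQ$ in \eqref{eq:cor} is optimal.

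\textbf{Random Arrivals.} Assuming uniformly random arrivals and equal work would not rescue \eqref{eq:claim}. Keep the same losses and constants, and let each update in \eqref{eq:update} use one independently and uniformly chosen client, with weight $\frac12$, zero staleness and $20$ steps. Then $w^{(t+1)}=(1-\theta)w^{(t)}\pm\theta$ with independent fair signs, where now $\theta=\frac12(1-(1-\eta_\ell)^{20})$. As $T\to\infty$ we get $\cE_T\to\theta/(2-\theta)$, which is asymptotic to $5\eta_\ell$ for small $\eta_\ell$. The limit of $R_T$ is only of order $\eta_\ell^2$.

\section{Conclusion}

The published convergence theorem for \texttt{FedCompass} fails on heterogeneous data, because faster clients receive more weight. Viewing each global update as one biased gradient step gives a short proof of a corrected bound and recovers the published inequality when the bias is small. For constant speeds, the weights \eqref{eq:weights} restore that inequality at every level of data heterogeneity. These results concern the guarantee only. They do not contradict the experiments of \citet{fedcompass}, and we have not tested the new weights empirically.

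\appendix

\section{Upper Bound on the Staleness}\label{app:stale}

\begin{lemma}\label{lem:stale}
With constant speeds, no deadline is missed, every client in $\cS_t$ restarts from $w^{(t+1)}$, and the smallest valid $\tau_{\max}$ satisfies $\tau_{\max}+1\le2\gamma_2Q^2$.
\end{lemma}

\begin{proof}
By Section~\ref{sec:compass}, the creator of a group returns exactly at $T_a$ and the other members return no later. So the group is aggregated at $T_a$, which gives the first two claims. It also shows that every local run is applied within time $(Q_{\max}+1)\max_i\cT_i$ of its start. Two updates containing the same client are at least $Q_{\min}\min_i\cT_i$ apart. During that time, each other client therefore appears in at most
\[
1+\mu\,\frac{Q_{\max}+1}{Q_{\min}}\le\mu\,\frac{Q_{\min}+1+Q_{\max}}{Q_{\min}}\le2\mu Q
\]
updates. Every update contains a client and $\mu<\mu'Q$, so $\tau_{\max}+1\le1+2(m-1)\mu'Q^2\le2\gamma_2Q^2$.
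\end{proof}

\section{FedCompass Convergence Analysis}

\subsection{Notation}

Write $g_t=\nabla F(w^{(t)})$, $\tau=\tau_{\max}$, $\E_t=\E[\,\cdot\mid\cH_t]$, and $\rms{X}=(\E\|X\|^2)^{1/2}$, which is a norm. Within update $t$, let $G_{i,q}=\nabla f_i(w_{i,q},\mathcal B_{i,q})$ and $\varepsilon_{i,q}=G_{i,q}-\nabla F_i(w_{i,q})$. By Assumptions~\ref{as:unbiased} and~\ref{as:bounded}, the $\varepsilon_{i,q}$ are martingale differences given $\cH_t$, and
\begin{equation}\label{eq:moments}
\E_t\|\varepsilon_{i,q}\|^2\le\sigma_l^2,\qquad
\E_t\|G_{i,q}\|^2\le\sigma_l^2+M\le\sigma^2,\qquad
\E_t\|w_{i,q}-w_{i,0}\|^2\le(q\eta_\ell\sigma)^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:descent}
Let $x,v,\xi$ be square-integrable random vectors and $h\in[0,H]$. If $x$ and $h$ are determined by $\cH_t$ and $\E_t\xi=0$, then
\[
\E\big[F(x-h(v+\xi))-F(x)\big]\le\E\big[-h\langle\nabla F(x),v\rangle+Lh^2\|v\|^2+Lh^2\|\xi\|^2\big].
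\]
\end{lemma}

\begin{proof}
Integrating the $L$-Lipschitz gradient along a segment gives $F(x+y)-F(x)\le\langle\nabla F(x),y\rangle+\frac L2\|y\|^2$. Take $y=-h(v+\xi)$, and use $\|v+\xi\|^2\le2\|v\|^2+2\|\xi\|^2$ and $\E[h\langle\nabla F(x),\xi\rangle]=0$. The vectors $v$ and $\xi$ may be correlated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses give $H/(\kappa Q)\le h_t\le H\le1/(2L)$. Let $\avg$ be the average over the pairs $(i,q)$ with $i\in\cS_t$ and $0\le q<Q_{i,t}$, with weights $\eta_\ell a_{i,t}/h_t$. These weights sum to one and are determined by $\cH_t$. Then \eqref{eq:update} reads
\[
w^{(t+1)}=w^{(t)}-h_t\avg G_{i,q}=w^{(t)}-h_t(g_t+b_t+e_t+\xi_t),
\]
where $e_t=\avg[\nabla F_i(w_{i,q})-\nabla F_i(w^{(t)})]$ and $\xi_t=\avg\varepsilon_{i,q}$. By \eqref{eq:moments} and Jensen's inequality, $\E\|\xi_t\|^2\le\sigma_l^2$. Apply Lemma~\ref{lem:descent} with $v=g_t+b_t+e_t$. Since $2Lh_t\le1$ and $\|v\|^2-2\langle g_t,v\rangle=\|b_t+e_t\|^2-\|g_t\|^2$, we get
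\begin{equation}\label{eq:onestep}
\E\big[h_t\|g_t\|^2\big]\le2\E\big[F(w^{(t)})-F(w^{(t+1)})\big]+2LH^2\sigma_l^2+2H\,\E\|e_t\|^2+2\E\big[h_t\|b_t\|^2\big].
\end{equation}
Each $w_{i,q}$ is separated from $w^{(t)}$ by part of one local run and at most $\tau$ global updates, so
\[
\|e_t\|\le L\Big(\avg\|w_{i,q}-w_{i,0}\|+\sum_{r=\max(0,t-\tau)}^{t-1}\|w^{(r+1)}-w^{(r)}\|\Big).
\]
By \eqref{eq:moments} and Jensen's inequality, each of these at most $\tau+1$ terms has mean square at most $H^2\sigma^2$. Hence $\E\|e_t\|^2\le L^2H^2\sigma^2(\tau+1)^2\le2\delta^2$. Summing \eqref{eq:onestep} over $t<T$ and dividing by $HT$ gives the second inequality in \eqref{eq:main}. The first follows from $h_t\ge H/(\kappa Q)$. Finally, Jensen's inequality gives
\[
h_t\|b_t\|^2\le\sum_{i\in\cS_t}\eta_\ell a_{i,t}Q_{i,t}\|\nabla F_i(w^{(t)})-g_t\|^2\le H\sigma_g^2,
\]
so $\beta\le\sigma_g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
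Take $\kappa=m$. Since $\mu'\ge1$, we have $\gamma_1\le m\le\gamma_2$, and so
\[
R_T=\gamma_2Q\Big(\frac{2F^*}{HT}+\frac{2m^2}{\gamma_1^2}LH\sigma_l^2+\frac{6m}{\gamma_1}\delta^2\Big)
\ge mQ\Big(\frac{2F^*}{HT}+2LH\sigma_l^2+6\delta^2\Big).
\]
Comparing with \eqref{eq:main} gives \eqref{eq:cor}. The last claim is \eqref{eq:main} with $H=1/\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}\label{app:repair}

The schedule is deterministic. For every client $i$, let $s_{i,t}$ be the index of the global model on which it is training just before update $t$, and let $\tau_{i,t}=t-s_{i,t}\in[0,\tau]$. This agrees with the earlier notation when $i\in\cS_t$. By Lemma~\ref{lem:stale}, the increment $n_{i,t}=s_{i,t+1}-s_{i,t}$ equals $\tau_{i,t}+1$ if $i\in\cS_t$, and $0$ otherwise.

Put $h=\eta_\ell Q_{\min}/m$, so that $h\le H/2\le1/(4L)$. For $i\in\cS_t$, let $v_{i,t}$ and $\xi_{i,t}$ be the arithmetic means of $\nabla F_i(w_{i,q})$ and of $\varepsilon_{i,q}$ over $0\le q<Q_{i,t}$. Set both to zero for other $i$. With the weights \eqref{eq:weights},
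\[
w^{(t+1)}=w^{(t)}-h\sum_ip_in_{i,t}(v_{i,t}+\xi_{i,t}).
\]
By \eqref{eq:moments}, $\rms{v_{i,t}+\xi_{i,t}}\le\sigma$. The $n_{i,t}$ telescope, so for $\max(0,t-\tau)\le r\le t$,
\begin{equation}\label{eq:drift}
\rms{w^{(t)}-w^{(r)}}\le h\sigma\sum_ip_i(s_{i,t}-s_{i,r})\le2\tau h\sigma\le\tau H\sigma .
\end{equation}

Let $y_{i,t}=\nabla F_i(w^{(s_{i,t})})$, and define the virtual iterate
\[
z_t=w^{(t)}-h\sum_ip_i\tau_{i,t}\,y_{i,t}.
\]
It is determined by $\cH_t$, and $z_0=w^{(0)}$. Whether or not $i\in\cS_t$, we have $\tau_{i,t+1}y_{i,t+1}-\tau_{i,t}y_{i,t}=(1-n_{i,t})y_{i,t}$. Therefore $z_{t+1}=z_t-h(g_t+e_t+\xi_t)$, where now
\[
e_t=\sum_ip_i\big(y_{i,t}-\nabla F_i(w^{(t)})\big)+\sum_ip_in_{i,t}(v_{i,t}-y_{i,t}),\qquad
\xi_t=\sum_ip_in_{i,t}\xi_{i,t}.
\]
Also put $c_t=\nabla F(z_t)-g_t$.

We bound these three errors. For $i\in\cS_t$, averaging the last bound of \eqref{eq:moments} in root mean square over $q$ gives $\rms{v_{i,t}-y_{i,t}}\le LH\sigma/2$. With \eqref{eq:drift} and $n_{i,t}\le\tau+1$, this yields $\rms{e_t}\le LH\sigma(3\tau+1)/2$. Also $\|c_t\|\le Lh\tau\sqrt M\le LH\sigma\tau/2$. Since $(3\tau+1)^2\le10(\tau^2+1)$,
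\begin{equation}\label{eq:errors}
\E\|e_t\|^2+2\E\|c_t\|^2\le\tfrac52\delta^2+\tfrac12\delta^2=3\delta^2.
\end{equation}
Martingale differences are orthogonal, and $\sum_{t<T}n_{i,t}=s_{i,T}\le T$. Hence
\begin{equation}\label{eq:noise}
\sum_{t<T}\E\|\xi_t\|^2\le\frac{\sigma_l^2}{Q_{\min}}\sum_ip_i^2\sum_{t<T}n_{i,t}^2\le\frac{\sigma_l^2(\tau+1)T}{Q_{\min}}.
\end{equation}

Apply Lemma~\ref{lem:descent} with $x=z_t$ and $v=g_t+e_t$. Using $Lh\le\frac14$ and the identity
\[
-\langle g+c,g+e\rangle+\tfrac14\|g+e\|^2=-\tfrac12\|g\|^2+\tfrac12\|e\|^2+\|c\|^2-\tfrac14\|g+e+2c\|^2,
\]
we obtain
\[
\E\|g_t\|^2\le\frac2h\,\E\big[F(z_t)-F(z_{t+1})\big]+2Lh\,\E\|\xi_t\|^2+\E\|e_t\|^2+2\E\|c_t\|^2 .
\]
Averaging over $t<T$ and inserting \eqref{eq:errors} and \eqref{eq:noise} proves \eqref{eq:repair}.

To deduce \eqref{eq:claim}, we may take the smallest valid $\tau$, since $R_T$ is nondecreasing in $\tau$. The first and third terms of \eqref{eq:repair} are at most the corresponding terms of $R_T$, because $\gamma_1\le m\le\gamma_2$. For the second term, Lemma~\ref{lem:stale} and $m\ge2$ give
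\[
\frac{\tau+1}{m}\le\gamma_2Q^2\le\frac{\gamma_2m^2Q_{\max}^2}{\gamma_1^2Q_{\min}}.
\]
This completes the proof. \qed

\end{document}
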